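# Kernel Matching without Smoothness: Estimating the Propensity Score Changes the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit theory of propensity-score matching assumes that the score has a density and that the outcome regression is smooth in the score. Estimating the score then affects only the asymptotic variance. We show that without these assumptions it changes the rate of convergence. Suppose that the score follows a logit or probit model, that $q\ge2$ covariates have a square-integrable density given the others, and that the outcomes are bounded, with arbitrary regression functions. Kernel matching on the true score is then not uniformly consistent, and it can converge arbitrarily slowly at a fixed distribution. Kernel matching on the maximum likelihood score, with an explicit rule for unmatched units, has worst-case error of exact order
$$N^{-1/2}+\min(1,\sqrt N h)^{\min\{2,(q-1)/2\}}$$
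for every vanishing bandwidth $h\ge N^{-1+\varepsilon}$. The studentized estimator of the average treatment effect is uniformly asymptotically normal if and only if $q\ge5$ and $N^3h^4\to0$, or $q=4$ and $N^5h^6\to0$. Conventional bandwidths can fail even in a randomized experiment with quadratic outcomes, where $h\asymp N^{-1/2}$ makes kernel matching inconsistent.

## 1. Introduction

Matching estimates a treatment effect by comparing each unit with similar units from the other treatment arm. Since Rosenbaum and Rubin (1983), similarity has usually been measured by the propensity score, which reduces the problem to one-dimensional smoothing. The analyst must still estimate the score and decide how close a match has to be. This paper studies how these two steps interact.

Heckman, Ichimura and Todd (1998) developed the asymptotic theory of kernel matching, and Frölich (2005) studied its bandwidth. Abadie and Imbens (2016) treated nearest-neighbor matching on a discretized maximum likelihood score, and He and Han (2023) let the number of neighbors diverge. Kormos, van der Pas and van der Vaart (2023) analyzed caliper matching with sample splitting. Our starting point is Ding et al. (2025), who give normal limits for kernel-matching estimators of the average treatment effect (ATE) and the average treatment effect on the treated (ATT). They assume three continuous derivatives, obtain centered limits when $Nh^4\to0$, and leave bandwidth selection open.

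In all these results the score has a density, and the outcome regression is at least Lipschitz in the score. Estimating the score changes only the variance. Variance gains from estimation are also familiar for weighting (Rosenbaum, 1987; Hirano, Imbens and Ridder, 2003), and Ulloa-Pérez, Carone and Luedtke (2024) exploit them by enlarging the score model. Weighting by a correct parametric score, however, needs no outcome smoothness at all (see Robins and Ritov, 1997). We ask whether kernel matching has the same robustness, and for which bandwidths.

We make three contributions. First, we prove that kernel matching on the estimated score gives root-$N$ inference uniformly over a class with no smoothness restrictions. The class contains every coefficient vector in a ball, including zero, and the score is the ordinary full-sample maximum likelihood fit. Second, we prove that the same estimator with the true score is not even uniformly consistent. Third, we find the exact worst-case rate for each bandwidth and each number of continuous covariates. With five or more such covariates, the critical bandwidth is $N^{-3/4}$ rather than $N^{-1/4}$.

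The reason is geometric. Estimation error tilts the level sets of the score, which averages out structure at scales below $N^{-1/2}$. The fitted score therefore behaves like a smooth variable with length scale $N^{-1/2}$, and a second-order kernel incurs bias $(h/N^{-1/2})^2=Nh^2$. That typical projections of a measure gain smoothness is classical (Kaufman, 1968; Falconer, 1982; Peres and Schlag, 2000). We adapt Falconer's Fourier argument, using the sampling distribution of the fitted coefficients as the measure on directions.

Section 2 introduces the notation and the estimators. Section 3 states the asymptotic results, Section 4 treats randomized experiments, and Section 5 concludes. All proofs are in Appendix A.

## 2. Basic Notation and the Kernel-matching Estimators

We observe independent copies $D_i=(X_i,W_i,Y_i)$, $i=1,\dots,N$, of $D=(X,W,Y)$, where $W\in\{0,1\}$ and $Y=Y(W)$. The estimands are
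$$\tau=E[Y(1)-Y(0)],\qquad \tau_t=E[Y(1)-Y(0)\mid W=1].$$
Write $X=(V,Z)\in\mathbb R^k$, where $V\in\mathbb R^q$ and $2\le q<k$. The last coordinate of $Z$ is the constant $1$. The $V$-block of a coefficient vector $\beta$ is denoted by $\gamma$. Put
$$p_\beta(x)=F(x^\top\beta),\qquad \mu_w(x)=E[Y(w)\mid X=x],\qquad \mathrm{od}(t)=t/(1-t).$$

**Assumption 1.** The distribution belongs to the class $\mathcal P=\mathcal P(k,q,\Lambda)$ defined by the following conditions.

1. $W\perp\{Y(0),Y(1)\}\mid X$, and $\Pr(W=1\mid X)=p_{\beta^*}(X)$ with $|\beta^*|\le\Lambda$.
2. $|X|\le\Lambda$, $|Y(w)|\le\Lambda$ and $\operatorname{Var}\{Y(w)\mid X\}\ge1/\Lambda$. The eigenvalues of $E[XX^\top]$ are at least $1/\Lambda$.
3. Given $Z$, the vector $V$ has a density $f_V(\cdot\mid Z)$, and $E\|f_V(\cdot\mid Z)\|_{L^2}\le\Lambda$.

The regression functions need only be measurable. The covariates in $Z$ may be discrete, the support of $V$ may be irregular, and the true score may be constant. The constants $k,q,\Lambda$ are fixed, and for lower bounds $\Lambda$ is taken sufficiently large.

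**Assumption 2.**

1. The link $F:\mathbb R\to(0,1)$ is $C^3$ with $F'>0$, and $\log F$ and $\log(1-F)$ are concave.
2. The kernel $K$ is even, Lipschitz and nonincreasing on $[0,\infty)$. It satisfies $0\le K(u)\le C(1+|u|)^{-4}$, and $K(u)=1-c_Ku^2+o(u^2)$ at zero with $c_K>0$.
3. The bandwidth satisfies $h\to0$ and $h\ge N^{-1+\varepsilon}$ for some $\varepsilon>0$.

This covers the logit and probit links, and the Gaussian and Epanechnikov kernels scaled so that $K(0)=1$.

For a given $\beta$, let $T_i=p_\beta(X_i)$ and $K_{ij}=K\{(T_i-T_j)/h\}$. Define
$$n_{wi}=\sum_{j\ne i:\,W_j=w}K_{ij},\qquad \hat\mu_{wi}=\frac{\sum_{j\ne i:\,W_j=w}K_{ij}Y_j}{1\vee n_{wi}} .$$
When $n_{wi}\ge1$, this is the usual kernel-matching imputation. Otherwise unit $i$ is partly or wholly unmatched, and a convention is needed. We make up the missing weight from equally isolated units of arm $w$. The totals of the missing outcomes are estimated by
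$$U_0(\beta)=\sum_iW_i\hat\mu_{0i}+\sum_i(1-n_{0i})_+(1-W_i)\,\mathrm{od}(T_i)Y_i,$$
$$U_1(\beta)=\sum_i(1-W_i)\hat\mu_{1i}+\sum_i(1-n_{1i})_+W_iY_i/\mathrm{od}(T_i).$$
The second sums involve a vanishing fraction of the sample. Remark 2 treats other conventions. With $N_1=\sum_iW_i$, the estimators are
$$\hat\tau(\beta)=\frac1N\Big\{\sum_i(2W_i-1)Y_i+U_1(\beta)-U_0(\beta)\Big\},\qquad
\hat\tau_t(\beta)=\frac1{N_1}\Big\{\sum_iW_iY_i-U_0(\beta)\Big\}.$$
Let $\hat\beta$ be the maximum likelihood estimator, and write $\hat\tau=\hat\tau(\hat\beta)$ and $\hat\tau_t=\hat\tau_t(\hat\beta)$. The likelihood score and the information are
$$s_\beta(D)=\frac{\{W-p_\beta(X)\}F'(X^\top\beta)}{p_\beta(X)\{1-p_\beta(X)\}}X,\qquad s=s_{\beta^*},\qquad I=E[ss^\top].$$

To estimate the variance, evaluate
$$\hat\phi_i=\hat\mu_{1i}-\hat\mu_{0i}+\frac{W_i(Y_i-\hat\mu_{1i})}{T_i}-\frac{(1-W_i)(Y_i-\hat\mu_{0i})}{1-T_i}$$
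at $\hat\beta$. Let $\hat\sigma^2$ be the mean squared residual from the least-squares regression of $\hat\phi_i$ on a constant and $s_{\hat\beta}(D_i)$.

## 3. Asymptotic Properties without Smoothness

Assumptions 1 and 2 hold throughout. Set
$$\alpha=\min\{2,(q-1)/2\},\qquad r_N=\min(1,\sqrt Nh)^\alpha .$$

**Theorem 1.** *For every sequence of distributions $P_N\in\mathcal P$:*

*(i)* $|\hat\tau-\tau|+|\hat\tau_t-\tau_t|=O_p(N^{-1/2}+r_N)$.

*(ii) If $\sqrt N\,r_N\to0$, then* $\sqrt N(\hat\tau-\tau)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$.

Since the sequence is arbitrary, the coverage of $\hat\tau\pm1.96\,\hat\sigma/\sqrt N$ converges to its nominal level uniformly over $\mathcal P$. The theorem does not require $\hat\sigma$ to converge to a constant.

At a fixed distribution with $\gamma^*\ne0$, the limits of Ding et al. (2025) hold without their smoothness conditions. Let $m_{w,\beta}(X)=E[Y(w)\mid X^\top\beta]$ and $\pi=\Pr(W=1)$. With $m_w=m_{w,\beta^*}(X)$ and $p=p_{\beta^*}(X)$, define
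$$\phi^*=m_1-m_0-\tau+\frac{W(Y-m_1)}{p}-\frac{(1-W)(Y-m_0)}{1-p},$$
$$\phi_t^*=\pi^{-1}\{W(Y-m_0-\tau_t)-(1-W)\,\mathrm{od}(p)(Y-m_0)\}.$$
Put $c_*=E[\phi^*s]$, $c_t=E[\phi_t^*s]$ and $a_t=\pi^{-1}E[F'(X^\top\beta^*)\{\mu_1(X)-\mu_0(X)-\tau_t\}X]$.

**Corollary 1.** *Fix $P\in\mathcal P$ with $\gamma^*\ne0$. If $\sqrt N\,r_N\to0$, then*
$$\sqrt N(\hat\tau-\tau)\xrightarrow{d}\mathcal N\big(0,\ E\phi^{*2}-c_*^\top I^{-1}c_*\big),$$
$$\sqrt N(\hat\tau_t-\tau_t)\xrightarrow{d}\mathcal N\big(0,\ E\phi_t^{*2}-c_t^\top I^{-1}c_t+a_t^\top I^{-1}a_t\big).$$

If each $\mu_w$ is a measurable function of the true score, then $m_w=\mu_w$, $c_*=0$ and $c_t=a_t$. Both variances then equal the efficiency bounds of Hahn (1998) for an unknown score.

**Remark 1.** Suppose that $h$ satisfies $\sqrt N\,r_N\to0$. Theorem 1(ii) and Corollary 1 then hold for any data-dependent bandwidth in $[N^{-1+\varepsilon},h]$.

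### 3.1 Comparison with the true propensity score

**Theorem 2.** *For every bandwidth sequence:*

*(i) There are $P_N\in\mathcal P$ and $c>0$ such that $\Pr\{|\hat\tau(\beta^*)-\tau|>c\}\to1$.*

*(ii) For every positive sequence $z_N\to0$, there is a single $P\in\mathcal P$ with $\gamma^*\ne0$ such that*
$$\limsup_N\Pr\{|\hat\tau(\beta^*)-\tau|>z_N\}=1 .$$

*The same statements hold for the ATT.*

For example, take $q=5$ and $h=N^{-4/5}$. There is a fixed distribution at which matching on the fitted score is root-$N$ normal, while matching on the true score errs by more than $1/\log\log N$ along a subsequence. The two estimators use the same rule for unmatched units, so the difference is due to estimating the score.

### 3.2 Sharpness of the bandwidth condition

**Theorem 3.**

*(i) If $\sqrt N\,r_N\to\infty$, there is $c>0$ such that*
$$\liminf_N\ \sup_{P\in\mathcal P}\Pr(|\hat\tau-\tau|\ge cr_N)\ge1/2,$$
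*and likewise for the ATT.*

*(ii) If $\sqrt N\,r_N\not\to0$, there are $P_N\in\mathcal P$ under which $\sqrt N(\hat\tau-\tau)/\hat\sigma$ does not converge to $\mathcal N(0,1)$.*

Theorems 1 and 3 give the following classification, for bandwidths satisfying Assumption 2.

| $q$ | $r_N$ when $h\le N^{-1/2}$ | Uniform asymptotic normality |
|---|---|---|
| $2$ | $(Nh^2)^{1/4}$ | never |
| $3$ | $(Nh^2)^{1/2}$ | never |
| $4$ | $(Nh^2)^{3/4}$ | if and only if $h=o(N^{-5/6})$ |
| $\ge5$ | $Nh^2$ | if and only if $h=o(N^{-3/4})$ |

**Remark 2.** Two other conventions for unmatched units are of interest.

(a) Omit the second sums in $U_0$ and $U_1$, and use any bounded imputation when $n_{wi}<1$. This includes the Gaussian-kernel estimator of Ding et al. (2025). Theorem 1(i) then holds with an additional term $O_p\{N^c/(Nh)\}$, for every $c>0$. In particular, the estimator is uniformly consistent when $\sqrt Nh\to0$. Theorems 2 and 3(i), and Theorem 4 below, are unchanged.

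(b) Discard the unmatched weight, so that the ATT estimate is $\sum_iW_i(c_iY_i-\hat\mu_{0i})/\sum_iW_ic_i$ with $c_i=1\wedge n_{0i}$. This uses no inverse probabilities. It estimates the matched-sample effect $\sum_iW_ic_i\{Y_i(1)-Y_i(0)\}/\sum_iW_ic_i$ at the rate in Theorem 1(i).

## 4. Kernel Matching in Randomized Experiments

The threshold $N^{-3/4}$ is already attained in a very simple model.

**Theorem 4.** *Let $k\ge6$, and let the vector $\tilde X$ of nonconstant covariates be uniform on the unit ball. Let $\beta^*=0$, so that treatment is randomized. Let $Y(0)=|\tilde X|^2+e$ and $Y(1)=e$, where $e$ is an independent random sign. If $N^{3/4}h\to\infty$ and $h\le N^{-1/4-\varepsilon}$, then the ratios of $\hat\tau-\tau$ and $\hat\tau_t-\tau_t$ to*
$$\min\{Nh^2,\ (Nh^2)^{-1}\}$$
*are positive and bounded away from zero and infinity in probability.*

Thus root-$N$ consistency fails for every $h=N^{-x}$ with $1/4<x<3/4$. At $x=1/2$ the estimators are inconsistent. The fitted scores spread over an interval of length about $N^{-1/2}$, so that bandwidth does not shrink relative to the data.

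This does not contradict Ding et al. (2025), whose theorems require a continuously distributed score. It does bear on their implementation, which takes $h\approx N^{-1/2}$ and includes the randomized National Supported Work sample ($N=445$, $h=0.05$). Theorem 4 does not measure the error in that data set, but it shows that the procedure has no general consistency guarantee in such designs. King and Nielsen (2019) describe a different difficulty with nearly randomized data, caused by pruning.

## 5. Concluding Remarks

The sampling error of the fitted score supplies the regularity that matching theory ordinarily assumes. With enough continuous covariates it gives uniformly valid inference, provided the bandwidth is well below the size of that error.

The results assume a correctly specified score model of fixed dimension, with bounded covariates and outcomes. The lower bounds concern kernel matching, not all estimators. For $q\le4$ they use densities whose $L^2$ norms are bounded but whose suprema grow, and we do not know the sharp rate under a uniform bound on the density. For the ATT we prove a uniform rate and a pointwise normal limit, but not uniform normality.

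## Appendix A. Proof of Main Results

### Preliminary

Fix a sequence $P_N\in\mathcal P$. We pass to subsequences whenever convenient. Put
$$\delta=N^{-1/2},\qquad \bar h=h/\delta,\qquad \mathbb G\psi=N^{-1/2}\sum_i\{\psi(D_i)-E\psi\}.$$
The log-likelihood is concave, its summands have locally bounded third derivatives, and $I$ is uniformly positive definite. By the standard convexity argument (Hjort and Pollard, 1993), $\hat\beta$ exists with probability tending to one, and
$$G:=\sqrt N(\hat\beta-\beta^*)=I^{-1}\mathbb Gs+o_p(1).\tag{A.1}$$
For $L\ge1$, let $\mathcal B_L=\{\beta:|\beta-\beta^*|\le L\delta\}$. Then $\limsup_N\Pr(\hat\beta\notin\mathcal B_L)\le C_0/L^2$, where $C_0$ depends only on the class. Other constants may depend on $L$, and on the constant $A$ of Lemma A.2, unless stated otherwise.

Let $P_\beta$ be the law obtained by replacing $\beta^*$ with $\beta$ while keeping the law of $(X,Y(0),Y(1))$. Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $c,j>0$ we have $\Pr(|\xi|>N^c\zeta)\le N^{-j}$ for large $N$, uniformly in deterministic parameters. We use two facts repeatedly.

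- For $\beta\in\mathcal B_L$, we have $E_\beta(dP_{\beta^*}^N/dP_\beta^N)^2\le e^{CL^2}$. By Cauchy–Schwarz, a $\prec$-bound under $P_\beta$ also holds under the true law. By a union bound, it holds simultaneously for polynomially many $\beta$.
- $U_w$ and $\hat\mu_{wi}$ are Lipschitz in $(\beta,h)$ with constant $CN^4$. We may therefore replace $\hat\beta$ by any point within distance $N^{-5}$.

We state the lemmas for $U_0$. Exchanging the arms gives the versions for $U_1$.

For fixed $\beta\in\mathcal B_L$, let $T=p_\beta(X)$, which is bounded away from $0$ and $1$. Write $\bar\mu(t)=E[Y(0)\mid T=t]$ and $K_{vt}=K\{(v-t)/h\}$. Define
$$\kappa(v)=E_\beta[(1-W)K_{Tv}],\qquad \lambda(v)=1+N\kappa(v),\qquad \tilde\mu(v)=\frac{E_\beta[(1-W)YK_{Tv}]}{\kappa(v)},$$
with $0/0=0$. If $\gamma\ne0$, define $f$ by $f(t)\,dt=P_\beta(W=0,T\in dt)$, and put $g=f\bar\mu$. The treated arm then has density $\mathrm{od}\cdot f$. With $k_h(u)=K(u/h)/(h\int K)$, we have $\tilde\mu\cdot(k_h*f)=k_h*g$. Hence
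$$f(\tilde\mu-\bar\mu)=(k_h*g-g)-\tilde\mu\,(k_h*f-f).\tag{A.2}$$
Finally, let $\Delta_uf(t)=f(t+u)-f(t)$ and $\Delta_u^2f(t)=f(t+u)-2f(t)+f(t-u)$.

**Lemma A.1.** *For all $\rho\ge1/N$ and $\gamma\in\mathbb R^q$,*
$$\Pr(\hat\beta\in\mathcal B_L,\ |\hat\gamma-\gamma|\le\rho)\le C(\rho/\delta)^q .$$

*Proof.* We may assume $\rho\le\delta$. The set in question is covered by $C(\delta/\rho)^{k-q}$ balls of radius $\rho$ with centers $\beta\in\mathcal B_L$. If $|\hat\beta-\beta|\le\rho$, the likelihood equation gives $|\sum_is_\beta(D_i)|\le R:=C_1N\rho$.

Given $X$, the vector $s_\beta$ takes two values, each with probability bounded away from zero. They differ by $X$ times a factor that is bounded above and below. Thus $|Ee^{i\xi^\top s_\beta}|\le1-c|\xi|^2$ for $|\xi|\le c$.

Esseen's (1968) inequality states that
$$\Pr(|S|\le R)\le C_kR^k\int_{|\xi|\le1/R}|Ee^{i\xi^\top S}|\,d\xi$$
for any random vector $S\in\mathbb R^k$. For large $C_1$, it bounds the probability of each ball by $C(R/\sqrt N)^k\le C(\rho/\delta)^k$. ∎

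**Lemma A.2.** *Let $\mathcal G=\mathcal G(L,A)$ be the set of $\beta\in\mathcal B_L$ with $\gamma\ne0$ such that, for both arms and all $u$,*
$$\|\Delta_u^2f\|_1+\|\Delta_u^2g\|_1\le A\{(|u|\vee N^{-1})/\delta\}^\alpha.\tag{A.3}$$
*For every $L$ and $\eta>0$, there is $A$ such that $\limsup_N\Pr(\hat\beta\in\mathcal B_L\setminus\mathcal G)\le\eta$.*

*Proof. Step 1: the length of $\hat\gamma$.* Put $R=|\gamma^*|+L\delta$. If $|\gamma^*|\ge2L\delta$, then $|\gamma|\ge R/3$ on $\mathcal B_L$. Otherwise $R\le3L\delta$, and we apply Lemma A.1 to a small ball at the origin. In both cases, for small $c_0$ and large $N$,
$$\Pr(\hat\beta\in\mathcal B_L,\ |\hat\gamma|<c_0R)\le\eta/2.\tag{A.4}$$
Let $\Pi$ be the law of $\hat\gamma$ restricted to the event $\{\hat\beta\in\mathcal B_L,\ |\hat\gamma|\ge c_0R\}$.

*Step 2: a Fourier bound.* For $\varphi\in L^2(\mathbb R^q)$ supported in $\{|v|\le\Lambda\}$, set
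$$J_\varphi(\gamma)=R\int_{\mathbb R}(|\omega|\wedge N)^{2\alpha}|\hat\varphi(\omega\gamma)|^2\,d\omega .$$
We claim that
$$\int J_\varphi\,d\Pi\le C\delta^{-2\alpha}\|\varphi\|_2^2.\tag{A.5}$$
Write $\varphi=\varphi\chi$ for a fixed smooth cutoff $\chi$. Cauchy–Schwarz gives $|\hat\varphi|^2\le C|\hat\varphi|^2*|\hat\chi|$, and $|\hat\chi|$ is bounded by a summable combination of indicators of unit balls. By Plancherel's theorem, it suffices to show that for every $\xi\in\mathbb R^q$,
$$R\iint(|\omega|\wedge N)^{2\alpha}\,\mathbf 1\{|\omega\gamma-\xi|\le1\}\,d\omega\,\Pi(d\gamma)\le C\delta^{-2\alpha}.$$

Let $\omega_0=(1+|\xi|)/R$. Since $c_0R\le|\gamma|\le R$, the admissible $\omega$ form an interval of length at most $2/(c_0R)$, on which $|\omega|\le\omega_0/c_0$.

This interval is empty unless $\gamma$ lies within $3/\omega_0$ of $\mathbb R\xi$. Indeed, if $|\xi|\ge2$, then $|\omega|\ge\omega_0/3$ and $|\gamma-\xi/\omega|\le1/|\omega|$. If $|\xi|<2$, then $|\gamma|\le R\le3/\omega_0$.

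Put $\rho=3/(\omega_0\wedge N)$. The part of the $\rho$-neighborhood of $\mathbb R\xi$ within $L\delta$ of $\gamma^*$ is covered by $C(1+\delta/\rho)$ balls of radius $\rho$. By Lemma A.1, its $\Pi$-measure is at most
$$C\min\{1,(\rho/\delta)^{q-1}\}\le C(\rho/\delta)^{2\alpha}.$$
The expression to be bounded is therefore at most $C(\omega_0\wedge N)^{2\alpha}(\rho/\delta)^{2\alpha}\le C\delta^{-2\alpha}$. This proves (A.5).

*Step 3: second differences.* Apply (A.5) to $\varphi_Z(v)=\zeta(v,Z)f_V(v\mid Z)$ for $\zeta\in\{1,\mu_0,\mu_1\}$. By the inequalities of Jensen and Markov, outside a set of $\Pi$-measure $\eta/2$, all three choices satisfy
$$E_Z\{J_{\varphi_Z}(\gamma)^{1/2}\}\le C\delta^{-\alpha}.$$

Take $\beta\in\mathcal B_L$ with such a $\gamma$, and let $\nu$ be the density of the signed measure $E[\zeta(X);\,X^\top\beta\in dx]$. It is a mixture over $Z$ of translates of functions that have Fourier transform $\hat\varphi_Z(\omega\gamma)$ and are supported in an interval of length $2\Lambda R$.

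Let $j$ be a smooth even probability density on $[-1,1]$, and let $j_\rho$ be its rescaling to width $\rho\in[1/N,\delta]$. Since $\alpha\le2$,
$$|1-\hat j(\rho\omega)|+(\rho\omega)^2|\hat j(\rho\omega)|\le C\rho^\alpha(|\omega|\wedge N)^\alpha .$$
Apply Plancherel's theorem to each component of the mixture, and then Cauchy–Schwarz on an interval of length $CR$. This gives
$$\|\nu-\nu*j_\rho\|_1+\rho^2\|(\nu*j_\rho)''\|_1\le C(\rho/\delta)^\alpha .$$

The functions $f$ and $g$ arise from such $\nu$ by the change of variable $t=F(x)$, followed by multiplication by $1-t$ (or by $t$ for the other arm). On functions supported in a fixed compact interval, these operations are bounded on $L^1$ and on the Sobolev space $W^{2,1}$. Hence each of $f$ and $g$ can be written as $\nu_1+\nu_2$ with $\|\nu_1\|_1+\rho^2\|\nu_2''\|_1\le C(\rho/\delta)^\alpha$.

Its second difference then has $L^1$ norm at most $4\|\nu_1\|_1+u^2\|\nu_2''\|_1$. Taking $\rho=|u|\vee N^{-1}$ proves (A.3) for $|u|\le\delta$. For larger $|u|$ it is trivial. ∎

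Telescoping gives $\|\Delta_uf\|_1\le2\|f\|_1/l+l\|\Delta_u^2f\|_1$ for every integer $l\ge1$. Optimizing over $l$ shows that, on $\mathcal G$,
$$\|\Delta_uf\|_1+\|\Delta_ug\|_1\le C\{(|u|\vee N^{-1})/\delta\}^{\alpha/2}.\tag{A.6}$$

Next choose $u_0>0$ with $K(u_0)\ge1/2$. Let $Q$ be the law of $T$, let $\ell$ be the diameter of its support, and put
$$\theta(t)=\big(1+N\min\{Q[t-u_0h,t],\ Q[t,t+u_0h]\}\big)^{-1/2}.$$

**Lemma A.3.** *The following bounds hold uniformly in $\beta\in\mathcal B_L$ and in $t,v$.*

*(a)* $K_{vt}/\lambda(v)\le C\theta(t)^2$.

*(b)* $N\,E[K_{Tt}^{1/2}/\lambda(T)]\le C$.

*(c)* $E\lambda(T)^{-1}\le CE\theta(T)^2\le C(1+\ell/h)(\log N)/N$.

*(d) Let $n$ and $\Sigma$ be the sums of $(1-W_j)K_{T_jv}$ and $(1-W_j)K_{T_jv}Y_j$ over $N-1$ or $N-2$ independent draws from $P_\beta$. With $\lambda=\lambda(v)$,*
$$\Sigma-\tilde\mu(v)n\prec\lambda^{1/2},\qquad \frac1{1\vee n}-\frac1\lambda\prec\lambda^{-3/2},$$
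$$\frac{\Sigma}{1\vee n}-\tilde\mu(v)\prec\lambda^{-1/2},\qquad \mathbf 1\{n<2\}\prec\lambda^{-2}.$$

*Proof.* If $v\ge t$ and $x\in[t,t+u_0h]$, then $|x-v|\le\max(v-t,u_0h)$, so $K_{vx}\ge K_{vt}/2$. This gives (a), the case $v<t$ being symmetric.

For (b), follow Devroye and Wagner (1980) and divide the line into cells of length $u_0h$. On a cell $\mathcal I$ we have $\lambda\ge cNQ(\mathcal I)$. The left side of (b) is thus at most $C\sum_{\mathcal I}\sup_{v\in\mathcal I}K_{vt}^{1/2}\le C$.

The first inequality in (c) is (a) with $v=t$. For the second, the two intervals defining $\theta(T)$ contain the parts of the cell of $T$ to its left and to its right. Each cell therefore contributes at most $2\int_0^1(1+Nx)^{-1}dx$, and at most $C(1+\ell/h)$ cells have positive mass.

For (d), Bernstein's inequality gives the first bound, as well as $n-\lambda\prec\lambda^{1/2}$. The latter implies $\lambda\prec1\vee n$, and the remaining bounds follow. ∎

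Define the exact bias and its population version by
$$B_0(\beta)=N^{-1}E_\beta U_0(\beta)-E_\beta[WY(0)],\qquad B_0^\infty(\beta)=E_\beta[W\{\tilde\mu(T)-\bar\mu(T)\}].$$
Define $B_1$ by exchanging the arms, and let $B=B_1-B_0$. Like $U_w$, the functions $B_w$ are Lipschitz with constant $CN^4$.

**Lemma A.4.**

*(i) On $\mathcal G$, $|B_0(\beta)|\le C\bar h^\alpha$.*

*(ii) On $\mathcal B_L$, $B_0(\beta)-B_0^\infty(\beta)\prec(1+\ell/h)/N$.*

*Proof.* Given $X_i$, the count $n_{0i}$ is independent of $(W_i,Y_i(0))$. The second sum in $U_0$ therefore has the same $P_\beta$-mean as $\sum_i(1-n_{0i})_+W_iY_i(0)$. It follows that $B_0=E_\beta[WH(T)]$, where
$$H(t)=E_\beta\frac{\Sigma-\bar\mu(t)n}{1\vee n}$$
and $n,\Sigma$ are the sums over $N-1$ draws at $v=t$.

(i) By exchangeability,
$$H(t)=\int w_t(u)\{g(t+u)-\bar\mu(t)f(t+u)\}\,du,\qquad
w_t(u)=E_\beta\frac{(N-1)K(u/h)}{1\vee\{K(u/h)+n'\}},$$
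where $n'$ is the corresponding sum over $N-2$ draws. The function $w_t$ is even, and $g(t)=\bar\mu(t)f(t)$. Hence
$$H(t)=\tfrac12\int w_t(u)\{\Delta_u^2g(t)-\bar\mu(t)\Delta_u^2f(t)\}\,du .$$
Chebyshev's inequality gives $E_\beta(1\vee n')^{-1}\le C/\lambda(t)$, so $w_t(u)\le Ck_h(u)/(k_h*f)(t)$. If $f(t)\le2(k_h*f)(t)$, we obtain
$$f(t)|H(t)|\le C\int k_h(u)\{|\Delta_u^2g(t)|+|\Delta_u^2f(t)|\}\,du .$$
Otherwise $f(t)\le2(f-k_h*f)(t)\le\int k_h(u)|\Delta_u^2f(t)|\,du$, and the same bound follows from $|H|\le2\Lambda$. Now integrate over $t$, using (A.3) and $\int u^2K(u)\,du<\infty$.

(ii) Since $\Sigma-\tilde\mu(t)n$ has mean zero,
$$H-(\tilde\mu-\bar\mu)=E_\beta\Big[(\Sigma-\tilde\mu n)\Big(\frac1{1\vee n}-\frac1\lambda\Big)\Big]-(\tilde\mu-\bar\mu)E_\beta(1-n)_+ .$$
All these variables are polynomially bounded, so Lemma A.3(d) shows that the right side is $O_\prec(1/\lambda)$. Apply Lemma A.3(c). ∎

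For a bounded function $m$ of $x$, put
$$\phi_0(D;\beta,m)=Wm(X)+(1-W)\,\mathrm{od}\{p_\beta(X)\}\{Y-m(X)\}.$$
Its $P_\beta$-mean equals $E_\beta[WY(0)]$ for every $m$.

**Lemma A.5.**

*(i) For $\beta\in\mathcal B_L$, $U_0(\beta)-E_\beta U_0(\beta)\prec\sqrt N$.*

*(ii) If $h\le N^{-3/5}$, there is $c>0$ such that, for $\beta\in\mathcal G$,*
$$U_0(\beta)-\sum_i\phi_0(D_i;\beta,m_{0,\beta})-NB_0(\beta)\prec N^{1/2-c}.$$

*Proof. Step 1: adding one observation.* Work under $P_\beta$. Add a fixed observation with score $t$, treatment $w$ and outcome $y$ to $N-1$ independent draws. We show that $U_0$ changes by $\Gamma(t,w,y)+O_\prec\{\theta(t)\}$, where
$$\Gamma(t,1,y)=\tilde\mu(t),\qquad \Gamma(t,0,y)=(N-1)E_\beta\frac{WK_{Tt}\{y-\tilde\mu(T)\}}{\lambda(T)}.$$
By Lemma A.3(b), $|\Gamma|\le C$.

The new unit's own term in the second sum of $U_0$ is $O_\prec\{\theta(t)\}$, by parts (a) and (d) of Lemma A.3. If $w=1$, the only other change is the new imputation, and the same two parts give the claim.

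Let $w=0$, and write $K_i=K_{T_it}$ and $\lambda_i=\lambda(T_i)$. If $n_{0i}\ge1$, the contribution of unit $i$ changes by
$$W_iK_i(y-\hat\mu_{0i})/(n_{0i}+K_i).$$
If $n_{0i}<1$, it changes by $O(K_i)$. Apply Lemma A.3(d) conditionally on $D_i$. In both cases the change equals
$$W_iK_i\{y-\tilde\mu(T_i)\}/\lambda_i+O_\prec(K_i\lambda_i^{-3/2}).$$
By (a), (b) and Bernstein's inequality,
$$\sum_iK_i\lambda_i^{-3/2}\le C\theta(t)\sum_iK_i^{1/2}/\lambda_i\prec\theta(t).$$
The leading terms are independent, are bounded by $C\theta(t)^2$, and have total absolute mean at most $C$. Their sum is therefore within $O_\prec\{\theta(t)\}$ of its mean $\Gamma(t,0,y)$.

*Step 2: comparing $\Gamma$ with $\phi_0$.* Let $\beta\in\mathcal G$ and $\phi_0=\phi_0(\cdot\,;\beta,m_{0,\beta})$. We show that
$$E_\beta|\Gamma-\phi_0|\le C\{\bar h^{\alpha/2}+h+E\lambda(T)^{-1}\}.\tag{A.7}$$
For treated units this follows from (A.2) and (A.6).

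For controls, extend $\mathrm{od}$ from the range of $T$ to a bounded Lipschitz function on $\mathbb R$. Put $\varpi=(N-1)h(\int K)f/\lambda$. Then
$$\Gamma(t,0,y)=\int k_h(v-t)\,\varpi(v)\,\mathrm{od}(v)\{y-\tilde\mu(v)\}\,dv,$$
and so
$$|\Gamma-\phi_0|\le C\int k_h(v-t)\big\{|\varpi(v)-1|+|v-t|+|\tilde\mu(v)-\bar\mu(t)|\big\}\,dv .$$
Integrate against $f(t)\,dt$, using
$$(k_h*f)\,|\varpi-1|\le|f-k_h*f|+2f/\lambda,$$
$$f(t)|\tilde\mu(v)-\bar\mu(t)|\le\Lambda|f(t)-k_h*f(v)|+|g(t)-k_h*g(v)|.$$
Now (A.6) gives (A.7).

*Step 3: concentration.* Let $\mathcal R$ be a function of independent observations, and let $\mathcal R^{(i)}$ be its value when the $i$th is replaced by an independent copy. Boucheron et al. (2005, Theorem 2) and Jensen's inequality give
$$\|\mathcal R-E\mathcal R\|_j\le C_j\Big\|\Big\{\sum_i(\mathcal R-\mathcal R^{(i)})^2\Big\}^{1/2}\Big\|_j,\qquad j\ge2 .$$
For $\mathcal R=U_0$, Step 1 shows that the sum of squares is $O_\prec(N)$.

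For $\mathcal R=U_0-\sum_i\phi_0(D_i)$, Step 1 and Bernstein's inequality show that it is
$$O_\prec\big[1+NE_\beta\{\theta(T)^2+|\Gamma-\phi_0|\}\big].$$
By (A.7) and Lemma A.3(c), this is $O_\prec(N^{1-2c})$ when $N^{-1+\varepsilon}\le h\le N^{-3/5}$.

In both cases the sum of squares is polynomially bounded, so these estimates also control all its moments. Markov's inequality with large $j$ completes the proof. ∎

**Lemma A.6.**

*(i) For $\beta,\beta'\in\mathcal G$,* $E|m_{w,\beta}-m_{w,\beta'}|\le C\{(|\beta-\beta'|/\delta)\vee N^{-1}\}^{1/4}$.

*(ii) For a fixed $P$ with $\gamma^*\ne0$,* $E|m_{w,\beta}-m_{w,\beta^*}|\to0$ *as $\beta\to\beta^*$.*

*Proof.* Let $m^\rho_\beta(x)$ be $\tilde\mu\{p_\beta(x)\}$, computed with the kernel $e^{-|u|}$ and bandwidth $\rho\le1$. Moving from $\beta$ to $\beta'$ changes every weight by a factor of at most $\exp(C|\beta-\beta'|/\rho)$. Hence
$$|m^\rho_\beta-m^\rho_{\beta'}|\le C|\beta-\beta'|/\rho .$$

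(i) By (A.2), (A.3) and the symmetry of the kernel, $E|m_\beta^\rho-m_{0,\beta}|\le C(\rho/\delta)^\alpha$ for $\rho\ge1/N$. Let $x=(|\beta-\beta'|/\delta)\vee N^{-1}$ and $\rho=\delta\sqrt x$. The total error is at most $C(x^{\alpha/2}+x^{1/2})\le Cx^{1/4}$.

(ii) The functions $\nu$ in the proof of Lemma A.2 satisfy
$$\|\Delta_u\nu\|_1\le E\|\varphi_Z(\cdot+u\gamma/|\gamma|^2)-\varphi_Z\|_1 .$$
This tends to zero as $u\to0$, uniformly for $\beta$ near $\beta^*$. These functions, and hence the corresponding $f$ and $g$, form relatively compact subsets of $L^1$. By (A.2), $E|m_\beta^\rho-m_{0,\beta}|\to0$ as $\rho\to0$, uniformly near $\beta^*$. Let $\beta\to\beta^*$ and then $\rho\to0$. ∎

### Proof of Theorem 1

Apply Lemma A.5(i) on an $N^{-5}$-net of $\mathcal B_L$. Since $E_\beta[WY(0)]-E[WY(0)]=O(\delta)$ there, we have for every $c>0$
$$\hat\tau-\tau=B(\hat\beta)+O_p(N^c\delta),\qquad \hat\tau_t-\tau_t=-\frac N{N_1}B_0(\hat\beta)+O_p(N^c\delta).\tag{A.8}$$
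The same holds with $\beta^*$ in place of $\hat\beta$.

The biases are bounded, so Lemmas A.2 and A.4 give $B_w(\hat\beta)=O_p(r_N)$. If $h>N^{-3/5}$, then $r_N\ge N^{-1/5}$, and (i) follows from (A.8). The condition in (ii) forces $h\le N^{-3/5}$ eventually. It therefore remains to prove that, for $h\le N^{-3/5}$,
$$\frac{\sqrt N\{\hat\tau-\tau-B(\hat\beta)\}}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad
\hat\tau_t-\tau_t=-\frac N{N_1}B_0(\hat\beta)+O_p(\delta).\tag{A.9}$$
Note that $\hat\sigma$ is bounded, with probability tending to one, by a constant depending only on the class.

*Step 1: expansion.* Choose $L$ and $A$ so that the event $\hat\beta\in\mathcal G$ has probability as close to one as desired, and work on that event. Let $\mathcal M$ be a maximal $N^{-5}$-separated subset of $\mathcal G$, and let $\bar\beta\in\mathcal M$ be nearest to $\hat\beta$.

For $m=(m_0,m_1)$, define
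$$\phi(D;\beta,m)=m_1-m_0-\tau+\frac{W(Y-m_1)}{p_\beta(X)}-\frac{(1-W)(Y-m_0)}{1-p_\beta(X)} .$$
Write $m_\beta=(m_{0,\beta},m_{1,\beta})$. Lemma A.5(ii), applied to both arms, gives
$$\hat\tau-\tau-B(\hat\beta)=\frac1N\sum_i\phi(D_i;\bar\beta,m_{\bar\beta})+o_p(\delta).$$
Expand in the second argument around $\beta^*$, holding $m$ fixed. The second derivatives are bounded. By Hoeffding's inequality, the average first derivative is within $o_p(1)$ of
$$d_\beta=E\,\partial_{\beta'}\phi(D;\beta',m_\beta)\big|_{\beta'=\beta^*},$$
uniformly over $\beta\in\mathcal M$. Together with (A.1), this yields
$$\sqrt N\{\hat\tau-\tau-B(\hat\beta)\}=\mathbb G\psi_{\bar\beta}+o_p(1),\qquad
\psi_\beta=\phi(\cdot\,;\beta^*,m_\beta)+d_\beta^\top I^{-1}s .$$

Differentiating the identity $E_{\beta'}\phi(D;\beta',m)=0$ shows that $d_\beta=-E[\phi(D;\beta^*,m_\beta)s]$. Therefore
$$E[\psi_\beta s]=0\quad\text{for every }\beta.\tag{A.10}$$
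Each $\psi_\beta$ is bounded. Conditioning on $(X,W)$ shows that $\sigma_\beta^2:=E\psi_\beta^2\ge1/\Lambda$.

*Step 2: equicontinuity.* Lemma A.6(i) gives
$$\|\psi_\beta-\psi_{\beta'}\|_2\le C\{(|\beta-\beta'|/\delta)\vee N^{-1}\}^{1/8}.$$
For $n$ uniformly bounded functions with $L^2$ norms at most $x$,
$$E\max|\mathbb G\psi|\le C\{x\sqrt{\log(1+n)}+\delta\log(1+n)\}$$
(van der Vaart, 1998, Lemma 19.33).

Chain through $2^{-j}\delta$-nets of $\mathcal M$, which have at most $C2^{jk}$ points. Stop when $2^{-j}\le1/N$, and link the last net directly to $\mathcal M$. Level $j$ costs $C(2^{-j/8}\sqrt j+j\delta)$, and the last link costs $o(1)$. Hence
$$\lim_{x\downarrow0}\limsup_N\ E\max_{\beta,\beta'\in\mathcal M,\ |\beta-\beta'|\le x\delta}|\mathbb G(\psi_\beta-\psi_{\beta'})|=0.\tag{A.11}$$

*Step 3: normality.* Partition $\mathbb R^k$ into finitely many sets $\mathcal I_j$ with null boundaries, such that those meeting the ball of radius $L$ have diameter at most $x$. Choose $\beta_j\in\mathcal M$ within $N^{-5}$ of $\mathcal G\cap(\beta^*+\delta\mathcal I_j)$, and choose it arbitrarily if that set is empty.

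Pass to a subsequence on which all covariances converge. By the central limit theorem and (A.10), the variables $\mathbb G\psi_{\beta_j}/\sigma_{\beta_j}$ converge jointly with $G$ to standard normal variables that are independent of the limit of $G$. Thus
$$\sum_j\mathbf 1\{G\in\mathcal I_j\}\,\mathbb G\psi_{\beta_j}/\sigma_{\beta_j}\xrightarrow{d}\mathcal N(0,1).$$
By Step 2, this sum approximates $\mathbb G\psi_{\bar\beta}/\sigma_{\bar\beta}$ arbitrarily well in probability as $x\downarrow0$.

*Step 4: studentization.* Lemma A.3, (A.2), (A.6) and Bernstein's inequality give, for some $c>0$,
$$\frac1N\sum_i|\hat\mu_{wi}-m_{w,\beta}(X_i)|\prec N^{-c}$$
uniformly over $\beta\in\mathcal M$. By Hoeffding's inequality, the first two sample moments of $(\phi(\cdot\,;\beta^*,m_\beta),s)$ are uniformly consistent over $\mathcal M$. By (A.10), $\psi_\beta$ is the population residual from regressing the first component on the second. Hence $\hat\sigma^2-\sigma_{\bar\beta}^2=o_p(1)$, which proves the first part of (A.9).

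*Step 5: the ATT.* Use $\phi_t(D;\beta,m)=\{W(Y-\tau_t)-\phi_0(D;\beta,m_0)\}/\pi$ in place of $\phi$. The expansion in Step 1 and the bound (A.11) apply to the resulting functions $\psi_{t,\beta}$. They give
$$\sqrt N\{\hat\tau_t-\tau_t+(N/N_1)B_0(\hat\beta)\}=\mathbb G\psi_{t,\bar\beta}+o_p(1)=O_p(1).$$
This is the second part of (A.9). ∎

### Proof of Corollary 1

By Lemma A.6(ii), $\sup_{\beta\in\mathcal B_L}\|\psi_\beta-\psi_{\beta^*}\|_2\to0$. Together with (A.11) and the finite partition above, this gives $\mathbb G\psi_{\bar\beta}=\mathbb G\psi_{\beta^*}+o_p(1)$. The same holds for the ATT.

For the ATE, $\psi_{\beta^*}=\phi^*-c_*^\top I^{-1}s$. For the ATT, differentiating
$$E_\beta\phi_t(D;\beta,m)=\pi^{-1}E[p_\beta(X)\{\mu_1(X)-\mu_0(X)-\tau_t\}]$$
gives $\psi_{t,\beta^*}=\phi_t^*+(a_t-c_t)^\top I^{-1}s$. These functions have the stated variances, and the central limit theorem applies. ∎

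### Proof of Theorem 2

In all the examples below, $Y(0)=\mu_0(X)+e$ and $Y(1)=e$, where $e$ is an independent random sign. Thus $B_1=0$ and $B=-B_0$.

*A periodic calculation.* Suppose that $\bar\mu(t)=\cos(\omega t/h)$ and $f=1+a\bar\mu$ on the whole line. Fix $\omega>0$ so small that
$$\hat k=\int K(u)\cos(\omega u)\,du\Big/\int K\in(0,1).$$
Then $k_h*f-f=-a(1-\hat k)\bar\mu$ and $\tilde\mu=\hat k\bar\mu+O(a)$, while $k_h*g-g$ averages to zero. By (A.2), the average of $f(\tilde\mu-\bar\mu)$ over a period is
$$M_0=a\hat k(1-\hat k)/2+O(a^2).\tag{A.12}$$
Fix $a\in(0,1/2)$ so small that $M_0>0$. This number does not depend on $h$.

*The distributions.* Let the true score be $T=F(V_1)$, with range $\mathcal I_0=[F(0),F(1)]$. Let the other nonconstant covariates be independent and uniform on $[-1,1]$. Given a function $\bar\mu$ with $|\bar\mu|\le1$, set $\mu_0(X)=\bar\mu(T)$, and give $T$ the density proportional to $\{1+a\bar\mu(t)\}/(1-t)$ on $\mathcal I_0$.

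These laws belong to $\mathcal P$. On $\mathcal I_0$, the function $f$ is $1+a\bar\mu$ times a constant that is bounded above and below. By (A.8) at $\beta^*$ and Lemma A.4(ii), uniformly in $\bar\mu$,
$$\hat\tau(\beta^*)-\tau=-B_0^\infty+o_p(1),\qquad B_0^\infty=\int_{\mathcal I_0}\mathrm{od}\cdot f\,(\tilde\mu-\bar\mu).$$
The ATT satisfies the same relation, with $B_0^\infty$ multiplied by $N/N_1\ge1$.

(i) Take $\bar\mu(t)=\cos(\omega t/h)$. End effects vanish as $h\to0$, so (A.12) gives $\liminf B_0^\infty>0$.

(ii) Take consecutive intervals $\mathcal I_j\subset\mathcal I_0$ of lengths $\vartheta^j|\mathcal I_0|$, $j\ge1$. Set $\bar\mu(t)=\cos(\omega t/h_{N_j})$ on $\mathcal I_j$, and $\bar\mu=0$ elsewhere. Given $N_1,\dots,N_{j-1}$, consider $B_0^\infty$ at sample size $N_j$, as $N_j\to\infty$. The following hold uniformly in the later choices.

- The interval $\mathcal I_j$ contributes at least $c|\mathcal I_j|-o(1)$.
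- The later intervals contribute at most $C\sum_{l>j}|\mathcal I_l|$ in absolute value. This is at most $c|\mathcal I_j|/4$ if $\vartheta$ is small.
- The rest contributes $o(1)$, because $\bar\mu$ is a fixed piecewise continuous function there.

Choose $N_j>N_{j-1}$ so large that $B_0^\infty\ge c|\mathcal I_j|/2$, that $z_{N_j}<c|\mathcal I_j|/4$, and that the stochastic errors are below $c|\mathcal I_j|/4$ with probability at least $1-1/j$. The resulting law has the required property. ∎

### Proof of Theorem 3

We first compute the bias in the model of Theorem 4. Let $d=k-1$. Write $\beta=(\tilde\beta,\beta_0)$, where $\beta_0$ is the intercept, and define the effective bandwidth $b=h/\{F'(\beta_0)|\tilde\beta|\}$.

**Lemma A.7.** *Let $\tilde X$ be uniform on the unit ball of $\mathbb R^d$, and let $\mu_0(X)=|\tilde X|^2$. Consider a sequence $\beta\to0$ with $\tilde\beta\ne0$ and $|\tilde\beta|b^2\to0$. If $d\ge5$, or if $d\ge2$ and $b$ is bounded away from zero, then*
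$$-B_0^\infty(\beta)\asymp\min(b^2,b^{-2}).$$

*Proof.* The variable $x=\tilde X^\top\tilde\beta/|\tilde\beta|$ has density $f_\circ(x)\propto(1-x^2)_+^{(d-1)/2}$, and
$$\mu(x):=E[Y(0)\mid x]=(d-1+2x^2)/(d+1).$$
The rescaled score $\{T-F(\beta_0)\}/\{F'(\beta_0)|\tilde\beta|\}$ is a function of $x$ that tends to the identity in $C^3$. On this scale the bandwidth is $b$.

Normalize $f$ to have mass one, and rescale $g$ accordingly. Then $f\to f_\circ$ and $g\to f_\circ\mu$ in $L^1$, and also in $W^{2,1}$ if $d\ge5$. The odds equal a positive constant times $1+O(|\tilde\beta|)$. It suffices to consider three cases.

*Case $b\to0$.* By (A.2), $b^{-2}f(\tilde\mu-\bar\mu)$ converges in $L^1$ to a positive multiple of $(f_\circ\mu)''-\mu f_\circ''$. This function has integral $-\int f_\circ\mu''=-4/(d+1)<0$.

*Case $b\to b_0\in(0,\infty)$.* Put $\kappa_\circ=k_{b_0}*f_\circ$. After symmetrization, the limit of $\int f(\tilde\mu-\bar\mu)$ is
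$$\frac12\iint f_\circ(x)f_\circ(y)k_{b_0}(x-y)\{\mu(y)-\mu(x)\}\Big\{\frac1{\kappa_\circ(x)}-\frac1{\kappa_\circ(y)}\Big\}\,dx\,dy .$$
The function $\kappa_\circ$ is even, and for $0<x<1$,
$$\kappa_\circ'(x)=\int_0^1f_\circ'(y)\{k_{b_0}(x-y)-k_{b_0}(x+y)\}\,dy<0 .$$
Since $\mu$ increases with $|x|$, the double integral is strictly negative.

*Case $b\to\infty$.* Expanding $K$ at zero gives
$$\int f(\tilde\mu-\bar\mu)=-c_Kb^{-2}\big[\operatorname{Cov}\{x^2,\mu(x)\}+o(1)\big],$$
and the covariance is positive. The variation of the odds adds $O(|\tilde\beta|)=o(b^{-2})$. ∎

To prove the theorem, it suffices to treat subsequences on which $r_N\ge c\delta$, and on which either $\bar h\to0$ or $\bar h$ is bounded below.

*Case 1: $q\ge5$, or $\bar h$ is bounded below.* Use the model of Lemma A.7 with $\beta^*=(h,0,\dots,0)$. By (A.1) and (A.4), the fitted slope vector has length of exact order $h+\delta$ in probability. Hence $b$ has exact order $\min(1,\bar h)$, and $-B_0^\infty(\hat\beta)$ is positive and of exact order $r_N$ in probability.

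Here $\bar h\ge cN^{-1/4}$, so the error in Lemma A.4(ii) is $O_\prec(N^{-3/4})$. Therefore $B(\hat\beta)/r_N$ is positive and bounded away from zero in probability. Part (i) follows from (A.9) when $h\le N^{-3/5}$, and from (A.8) otherwise.

For (ii), the studentized statistic diverges if $h>N^{-3/5}$. Otherwise, by (A.9), it equals an asymptotically standard normal variable plus a term that is positive and bounded away from zero in probability. The expectation of its arctangent then has a positive lower limit. It cannot converge to $\mathcal N(0,1)$.

*Case 2: $q\le4$ and $\bar h\to0$.* Now $\alpha=(q-1)/2\le3/2$. We place the periodic example on a needle that is too thin for estimation error to smooth it.

Fix a small $\vartheta>0$ and a large $L$. Put
$$\beta^*=(L\delta/\vartheta,0,\dots,0),\qquad \rho=\vartheta\bar h/L,\qquad M=\rho^\alpha,\qquad y=F'(0)V_1/\rho .$$
The population has two components.

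- With probability $M$, a unit lies on the needle. There $V_1$ has density proportional to $1+a\cos(\omega y)$ on $[1,2]$, the coordinates $V_2,\dots,V_q$ are independent and uniform on $[-\rho,\rho]$, the other nonconstant covariates are zero, and $\mu_0=\cos(\omega y)$.
- Otherwise the nonconstant covariates are uniform on the cube $[-1/2,1/2]^d$, and $\mu_0=0$.

The needle contributes at most $CM\rho^{-(q-1)/2}=C$ to $E\|f_V(\cdot\mid Z)\|_2$. These laws therefore belong to $\mathcal P$ for large $N$, with $\Lambda$ independent of $L$ and $\vartheta$.

Let $\beta\in\mathcal B_L$. The scores are $F(0)+o(1)$. For two needle points, the kernel argument is
$$(1+\epsilon_1)(y-y')+\epsilon_2,\qquad |\epsilon_1|+|\epsilon_2|\le C\vartheta+o(1),$$
where $C$ is independent of $L$. By dominated convergence, these perturbations change the kernel by an arbitrarily small amount in $L^1(dy')$ when $\vartheta$ is small.

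The scores of the needle and the cube are separated by at least $c\delta$, so kernel values between the two components are $O(\bar h^4)$. At a needle point this is negligible compared with the needle's own kernel mass, which has order $M\bar h\asymp\bar h^{1+\alpha}$.

At a cube point, $|\tilde\mu|\le CM\bar h^4/\kappa$. The cell argument of Lemma A.3 gives $E\kappa(T)^{-1}\le C/\bar h$, so the cube contributes $O(M\bar h^3)$ to $B_0^\infty$.

By (A.12), we can thus fix $\vartheta$, independently of $L$, so that for large $N$
$$B_0^\infty(\beta)\ge F(0)M_0M/2\quad\text{on }\mathcal B_L .$$

The error in Lemma A.4(ii) is $O_\prec\{1/(N\bar h)\}$. This is $o(M)$, because $N\bar h^{1+\alpha}$ grows polynomially. Indeed, if $q\le3$, then $N\bar h^{1+\alpha}\ge(Nh)^2$. If $q=4$, then $r_N\ge c\delta$ gives $N\bar h^{5/2}\ge cN^{1/6}$.

Consequently, with $c$ independent of $L$,
$$\liminf_N\Pr\{B(\hat\beta)\le-cL^{-3/2}r_N\}\ge1-C_0/L^2 .$$
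Part (i) follows as in Case 1. For (ii), (A.8) and (A.9) give
$$\liminf_N\Pr\{\sqrt N(\hat\tau-\tau)/\hat\sigma\le0\}\ge\Phi(c'L^{-3/2})-C_0/L^2,$$
where $\Phi$ is the standard normal distribution function and $c'>0$ is independent of $L$. The right side exceeds $1/2$ for large $L$. ∎

### Proof of Theorem 4

By (A.1) and (A.4), the fitted slope vector has length of exact order $\delta$ in probability. Hence $b$ has exact order $\bar h$, and $|\tilde\beta|b^2=O_p(\sqrt Nh^2)=o_p(1)$ at $\beta=\hat\beta$.

By Lemma A.7, $-B_0^\infty(\hat\beta)$ is positive and of exact order $\min(\bar h^2,\bar h^{-2})$ in probability. The error in Lemma A.4(ii) is $O_\prec(N^{-3/4})$.

If $h\le N^{-3/5}$, the order $\min(\bar h^2,\bar h^{-2})$ dominates the $O_p(\delta)$ errors in (A.9). Otherwise it is at least $\min(N^{-1/5},N^{-1/2+2\varepsilon})$, and it dominates the errors in (A.8). ∎

### Proof of Remarks 1 and 2

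For Remark 1, neither $\mathcal G$ nor $\psi_\beta$ depends on the bandwidth. Lemmas A.3–A.5 are uniform over the stated interval. It therefore suffices to include an $N^{-5}$-net of bandwidths in the union bounds.

For Remark 2(a), only units with $n_{wi}<1$ for some $w$ are affected, each by a bounded amount. At the nearest net point they satisfy $n_{wi}<2$. By Lemma A.3(c) and (d), there are $O_\prec(1+\ell/h)$ such units. The estimators therefore change by $O_\prec\{(1+\ell/h)/N\}$. This is the order of the error in Lemma A.4(ii), which was shown to be negligible in each lower bound.

For Remark 2(b), the estimation error equals
$$-\frac{\tilde U_0-\sum_iW_iY_i(0)}{\sum_iW_ic_i},\qquad
\tilde U_0=\sum_iW_i\hat\mu_{0i}+\sum_i(1-n_{0i})_+W_iY_i(0).$$
As noted in Lemma A.4, $E_\beta\tilde U_0=E_\beta U_0$. The proof of Lemma A.5 uses only that the coefficient of $(1-n_{0i})_+$ is a bounded function of unit $i$, so it applies to $\tilde U_0$. By the proof of Theorem 1, the numerator is $O_p(\sqrt N+Nr_N)$. The denominator is $N\{\pi+o_p(1)\}$, by the count in the preceding paragraph. ∎
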